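# Deterministic Construction and Sublinear-Time Decoding of Binary Sparse Superimposed Codes of Near-Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study weighted Euclidean superimposed codes (WESCs) of length $m$ whose codewords have $w=m/s$ nonzero entries. The number $K$ of superimposed codewords, the weight bound, and the minimum distance $0<d\le1$ are fixed, while $s$ and $w$ tend to infinity. For every $\varepsilon>0$, we construct a binary WESC with $N\ge s^{(\rho-\varepsilon)w}$ codewords, where $\rho=\frac12+\frac{1-d^2}{4K-2}$. The construction of Dai and Milenkovic has $\frac1{2K}$ in place of $\rho$. Our codebook is computed deterministically in time $N^{1+\varepsilon}$, and is decoded in time $N^{\varepsilon}$ under any noise of norm below $d/2$. The constant $\rho$ is optimal, even for real-valued codewords, when $K$ is a power of two or $d=1$. In all other cases it is within $\frac1{4K}$ of optimal. The construction uses the Frobenius map to obtain a nonlinear encoder whose collisions can be counted and found through linear algebra.

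## I. INTRODUCTION

A superimposed code allows a few codewords to be identified from their superposition [1]. In the Euclidean version [2], the codewords are real unit vectors, and different sums must be well separated. Weighted Euclidean superimposed codes (WESCs) [3] impose this requirement on all combinations of at most $K$ codewords with bounded integer coefficients. They are therefore compressed sensing matrices for integer signals, with a worst-case guarantee against noise.

Dai and Milenkovic [4] proposed *sparse* WESCs, in which only $w=m/s$ of the $m$ entries of a codeword are nonzero. Their aim was to make deterministic construction and fast decoding possible. By controlling pairwise correlations and extending a construction of DeVore [5], they obtained

$$\frac{\log N}{m}=\frac{\log s}{s}\left(\frac1{2K}+o(1)\right).$$

Their decoder correlates the received vector with each of the $N$ codewords. This leaves open how much rate must be given up in exchange for a deterministic construction and a fast decoder.

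Random coding with expurgation gives a constant of at least $1/2$ in place of $1/(2K)$. However, its direct derandomization examines all $2K$-tuples of codewords, and exhaustive decoding examines all $K$-tuples. Decoding is further complicated by coefficients of opposite signs, which can cancel most of the support of a codeword. Linear codes, such as the Reed–Solomon codes used in [4], cannot approach the random coding rate for large $K$ (see Remark 1).

We show that, for fixed $K$ and large $s$ and $w$, the expurgated rate can be approached with a deterministic construction in time $N^{1+\varepsilon}$ and decoding in time $N^{\varepsilon}$. We also show that this rate is the largest possible when $K$ is a power of two or $d=1$.

The idea is to encode each message with a linear code that depends on the message itself. Distinct messages then use essentially unrelated linear codes, as in random coding. The circular dependence would normally prevent any analysis. We work in characteristic two and let the linear code depend only on the *squares* of the message symbols, so that the dependence disappears upon differentiation. The equations describing a collision consequently have a Jacobian of almost full rank. This implies that they have few solutions, all of which can be listed.

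The closest earlier results are as follows. The expurgation argument is that of Brown, Erdős and Sós [6]. Without a distance requirement, the constant $K/(2K-1)$ appears for sparse parity-check matrices [7] and for separable codes [8]. Our converse adapts the pairing argument of Lefmann, Pudlák and Savický [7] to the Euclidean norm. The deterministic algorithm of [9] has a running time whose exponent grows with $K$, while the faster algorithm of [10] treats pairwise constraints. The explicit codes of [11], [12] reproduce local properties of random *linear* codes, and the nonlinear codes of [13] are randomized. To our knowledge, no deterministic construction at the expurgated rate was known with a running time exponent independent of $K$. We distribute symbols along an expander as in [14]. The vanishing differential of the Frobenius map is a classical tool, familiar from Lang's theorem [15].

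Section II contains the definitions, the construction and the main results. Section III treats the code exponent, and Section IV analyzes the construction and the decoder. Section V lists the questions that remain open.

## II. DEFINITIONS AND MAIN RESULTS

### A. Sparse WESCs

Write $[k]=\{1,\dots,k\}$ and $B_t=\{-t,\dots,t\}\setminus\{0\}$, where $t\ge1$ is an integer. A code is given by a matrix $\mathbf C\in\mathbb R^{m\times N}$ whose columns, the codewords, have unit Euclidean norm. Let $\mathcal X_K$ be the set of vectors in $\mathbb Z^N$ that have at most $K$ nonzero entries, each in $B_t$.

*Definition 1:* The code is a WESC with parameters $(N,m,K,d,B_t)$ if $\|\mathbf C\mathbf x-\mathbf C\mathbf x'\|\ge d$ for all distinct $\mathbf x,\mathbf x'\in\mathcal X_K$.

*Definition 2:* The code is *regular sparse* with sparsity $s$ if each codeword has exactly $w=m/s$ nonzero entries. It is *binary* if all these entries equal $w^{-1/2}$.

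Let $N_s(m,K,d,B_t)$ be the largest size of a regular sparse WESC, with arbitrary real entries allowed. Throughout, $K$, $t$ and $0<d\le1$ are fixed. The notation $o(\cdot)$ refers to $\min(s,w)\to\infty$, and no relation between $s$ and $w$ is assumed. We use repeatedly that $2^{O(w)}s^{O(1)}\le s^{o(w)}$. Arithmetic operations and comparisons on real inputs are counted as single steps.

### B. The Code Exponent

Define

$$\rho(K,d):=\frac{2K-d^2}{4K-2}=\frac12+\frac{1-d^2}{4K-2}.$$

*Theorem 1:* Let $K'$ be the largest power of two not exceeding $K$. As $s,w\to\infty$,

$$\rho(K,d)-o(1)\le\frac{s}{\log s}\cdot\frac{\log N_s(m,K,d,B_t)}{m}\le\rho(K',d)+o(1).$$

The two constants coincide if $K$ is a power of two or $d=1$. Since $4K'-2\ge2K$, they always differ by less than $1/(4K)$.

The lower bound rests on Lemma 1 and Theorem 2. Index the $m$ rows by the *cells* $(i,\sigma)\in[w]\times[s]$. As in [1], a word $c\in[s]^w$ defines the binary codeword supported on the cells $(i,c_i)$. For a set $S$ of words, the number of *coincidences* is

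$$\gamma(S):=\sum_{i=1}^w\big(|S|-|\{c_i:c\in S\}|\big).$$

A set $\mathcal A\subset[s]^w$ is called *$(\kappa,\rho)$-spread* if

$$\gamma(S)\le\rho(|S|-1)w\quad\text{for all }S\subset\mathcal A\text{ with }1\le|S|\le\kappa.\tag{1}$$

*Lemma 1:* If $\mathcal A$ is $(2K,\rho(K,d))$-spread, then its binary codewords form a WESC with minimum distance at least $d$, for every $t$.

*Theorem 2:* Fix an integer $\kappa\ge2$ and $\rho,\varepsilon\in(0,1)$. For all sufficiently large $s$ and $w$, a $(\kappa,\rho)$-spread set $\mathcal A\subset[s]^w$ with $|\mathcal A|\ge s^{(\rho-\varepsilon)w}$ can be computed deterministically in time $|\mathcal A|^{1+\varepsilon}$.

The rate in Theorem 2 is optimal for every $\kappa$. Indeed, the case $|S|=2$ of (1) already gives $|\mathcal A|\le s^{\rho w+1}$ by the Singleton bound.

*Remark 1:* Nonlinearity is necessary for large $K$. Let $2^J\le2K$, and consider a linear code of length $w$ and dimension at least $\lceil w/J\rceil+J$. Split the coordinates evenly into $J$ parts, and choose independent words $u_1,\dots,u_J$ such that $u_j$ vanishes on part $j$. Give each of the $2^J$ subset sums the sign determined by the parity of the subset. The corresponding binary codewords then cancel. Hence linear codes yield an exponent of at most $1/\lfloor\log_2 2K\rfloor$. A similar obstruction is known in list recovery [16].

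*Remark 2:* Theorem 2 is not specific to the Euclidean norm. For example, if $\rho<\kappa/(2\kappa-2)$, the proof of Lemma 1 shows that any $\kappa$ columns of the associated zero-one matrix are linearly independent over every field. For large $s$ and $w$, the exponent of [7] is thus approached deterministically in almost linear time.

### C. Deterministic Construction of Sparse WESCs

Given $\kappa,\rho,\varepsilon$, choose $0<\eta\le\varepsilon\rho/20$ such that $R:=\rho-4\eta$ is rational. Choose $\delta\le\eta\,8^{-\kappa}/2$ with $1/\delta$ a positive integer, and put

$$\Delta=10\,\delta^{-3},\qquad r=\lceil12\kappa/(\eta\delta)\rceil.$$

Next, choose an integer $b$ such that $r\le\delta\Delta b$ and $n:=R\Delta b$ is an integer, and put $\ell=2\Delta b/\delta$. All these numbers are constants.

Let $q$ be the largest power of two with $q^{\Delta b}\le s$. We identify $\Sigma=\mathbb F_q^{\Delta b}$ with a subset of $[s]$, and note that $|\Sigma|=s^{1-o(1)}$. A *label* is a vector

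$$\mathbf a=(\mathbf a^{(1)},\dots,\mathbf a^{(w)})\in(\mathbb F_q^n)^w.$$

There are $|\Sigma|^{Rw}$ labels. The encoder has three ingredients, which are constructed in Section IV-A.

1) A $\Delta$-regular graph on $[w]$, in which $i(u,e)$ denotes the $e$-th neighbor of $u$. For every $\phi:[w]\to[0,1]$, all but at most $\delta w$ vertices $u$ satisfy
$$\frac1\Delta\sum_{e=1}^\Delta\phi(i(u,e))\ge\frac1w\sum_{i=1}^w\phi(i)-\delta.\tag{2}$$

2) Linear maps $h_1,\dots,h_w:\mathbb F_q^{nw}\to\mathbb F_q^\ell$, at most $\delta w$ of which vanish on any given nonzero label.

3) Matrices $\Psi_1(\mathbf g),\dots,\Psi_\Delta(\mathbf g)$ of size $b\times n$ with the property in Lemma 3 below. Their entries are polynomials of degree less than $\kappa$ in $\mathbf g\in\mathbb F_q^\ell$.

To encode $\mathbf a$, compute for each $(u,e)\in[w]\times[\Delta]$ the piece

$$\Psi_e\big(h_u(\mathbf a)^2\big)\,\mathbf a^{(u)}\in\mathbb F_q^b,\tag{3}$$

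where the square is taken entry by entry. Send this piece to coordinate $i(u,e)$. Coordinate $i$ receives $\Delta$ pieces, which in a fixed order form a symbol $F_i(\mathbf a)\in\Sigma$. Let $F=(F_1,\dots,F_w)$.

For a set $S$ of labels, put $\gamma(S)=\sum_i(|S|-|F_i(S)|)$. Call $S$ a *violator* if $2\le|S|\le\kappa$ and $\gamma(S)>\rho(|S|-1)w$. A label is *admissible* if it belongs to no inclusion-minimal violator. The code is

$$\mathcal A=\{F(\mathbf a):\mathbf a\text{ is admissible}\}.$$

Let $\mathbf C_s$ be the matrix of binary codewords obtained for $\kappa=2K$ and $\rho=\rho(K,d)$. Its columns are indexed by the admissible labels.

*Theorem 3:* Fix $K$, $t$, $0<d\le1$ and $0<\varepsilon<1$. For all sufficiently large $s$ and $w$, the matrix $\mathbf C_s$ has the following properties.

1) (distance) It is a binary regular sparse WESC with parameters $(N,m,K,d,B_t)$.

2) (rate) $N\ge s^{(\rho(K,d)-\varepsilon)w}$.

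3) (construction) It can be computed deterministically in time $N^{1+\varepsilon}$.

4) (decoding) Let $\mathbf y=\mathbf C_s\mathbf x+\mathbf z$, where $\mathbf x\in\mathcal X_K$ and $\|\mathbf z\|<d/2$. A deterministic algorithm finds the labels and values of the nonzero entries of $\mathbf x$ from $\mathbf y$ in time $N^\varepsilon$. It does not need a stored codebook.

## III. ON THE CODE EXPONENT

### A. Proof of Theorem 1

The lower bound follows from Lemma 1 and Theorem 2. For the upper bound, let $U(\beta)$ be the set of vectors in $\mathbb R^m$ with at most $\beta w$ nonzero entries and squared norm at most $\beta$.

*Lemma 2:* Fix $0<\alpha<\beta\le1$ and $\xi>0$. In any list of vectors from $U(\beta)$, all but at most $s^{(\alpha+o(1))w}$ members can be grouped into disjoint pairs whose differences are within distance $\xi$ of $U(2\beta-2\alpha)$.

*Proof:* Write each vector as $\mathbf u'+\mathbf u''$, where $\mathbf u'$ keeps its $\lceil\alpha w\rceil$ entries of largest magnitude. These carry at least a fraction $\alpha/\beta$ of the squared norm, so $\mathbf u''\in U(\beta-\alpha)$.

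Classify the vectors by the positions kept in $\mathbf u'$, and by the nearest point to $\mathbf u'$ in a $(\xi/4)$-net of the unit ball on those positions. The number of classes is at most

$$\binom m{\lceil\alpha w\rceil}(1+8/\xi)^{\lceil\alpha w\rceil}\le s^{(\alpha+o(1))w}.$$

Within a class, the vectors $\mathbf u'$ differ by at most $\xi/2$ in norm.

Let $L=1+\lceil8/\xi^2\rceil$. Among any $L$ vectors of norm at most one, two have inner product at least $-1/(L-1)$, since the squared norm of the sum is nonnegative. Hence any $L$ members of a class contain two with

$$\|\mathbf u_1''-\mathbf u_2''\|^2\le2\beta-2\alpha+\xi^2/4.$$

This difference can be scaled into $U(2\beta-2\alpha)$ by moving it at most $\xi/2$. Remove such pairs until every class has fewer than $L$ members. ∎

Write $2K'=2^J$. Define $\beta_0=1$ and $\beta_{j+1}=2\beta_j-2\alpha$, so that

$$\beta_j=2\alpha-2^j(2\alpha-1),\qquad\beta_J=2K'-(4K'-2)\alpha.$$

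Take $\alpha$ slightly larger than $\rho(K',d)$, so that $0<\beta_J<d^2$. Since $\alpha>1/2$, the sequence decreases. Its terms up to $\beta_J$ are positive, and therefore $\alpha<\beta_j\le1$ for $j<J$.

The codewords lie in $U(1)$. Apply Lemma 2 $J$ times, each time replacing the difference of a pair by a nearest point of $U(\beta_{j+1})$. At step $j\ge1$, each member of the list is within $(2^j-1)\xi$ of a signed sum of $2^j$ distinct codewords, half of which have each sign. Different members use disjoint sets of codewords.

Choose $\xi$ so that $\sqrt{\beta_J}+2^J\xi<d$. A member of the final list would give two disjoint $K'$-sets of codewords whose sums are at distance less than $d$. The final list is therefore empty. Each codeword thus belongs to a member left unpaired at some step, which gives $N\le2^Js^{(\alpha+o(1))w}$. Letting $\alpha$ decrease to $\rho(K',d)$ completes the proof.

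### B. Proof of Lemma 1

Put $\rho=\rho(K,d)$. Let $\mathbf x$ be a nonzero integer vector whose support $S$ has size $k\le2K$. Call a cell *private* if exactly one word of $S$ occupies it.

If $S$ shows $k_i$ distinct symbols in coordinate $i$, at least $2k_i-k$ of them occur only once. The number of private cells is therefore at least

$$kw-2\gamma(S)\ge\big(k-2\rho(k-1)\big)w\ge\big(2K-2\rho(2K-1)\big)w=d^2w.$$

The second inequality uses $\rho\ge1/2$. Each private cell contributes at least $1/w$ to $\|\mathbf C\mathbf x\|^2$. Applying this to differences of members of $\mathcal X_K$ proves the lemma.

## IV. PROOFS OF THEOREMS 2 AND 3

### A. The Three Ingredients

Alon [17] showed the following. For fixed $\Delta$ and $\zeta>0$, and all large $w$ with $\Delta w$ even, one can construct in polynomial time a $\Delta$-regular graph on $w$ vertices whose nontrivial eigenvalues have magnitude at most $2\sqrt{\Delta-1}+\zeta$. Take $\zeta=1$, so that this bound is at most $3\sqrt\Delta$. The squared deviations of the neighborhood averages of $\phi$ from its mean then sum to at most $9w/\Delta$. Hence (2) fails for at most $9w/(\Delta\delta^2)\le\delta w$ vertices.

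For the maps $h_u$, we choose greedily the $nw$ columns of a binary matrix with $w$ blocks of $\ell$ rows. Call a vector *bad* if more than $\delta w$ of its blocks are zero. There are at most $2^{w+(1-\delta)\ell w}$ bad vectors. Each new column is chosen outside the set of sums of a bad vector and a combination of earlier columns. This is possible because $\delta\ell\ge n+1$, and the search takes time $2^{O(w)}$. No nonzero binary vector is mapped to a bad one. The same holds over $\mathbb F_q$, as one sees by expanding in a basis over $\mathbb F_2$.

To describe the third ingredient, let $\pi$ be a partition of $\{0\}\cup[k]$. Its classes will indicate equal symbols, except that the class of $0$ will indicate known symbols. For $T\subset[k]$, put

$$c_\pi(T):=|T|-\#\{\text{classes of }\pi\text{ contained in }T\}.$$

*Lemma 3:* For all large $q$, there are matrices $\Psi_1,\dots,\Psi_\Delta$, of the size and degree specified in Section II-C, with the following property. Let $1\le k\le\kappa$, let $\mathbf g_1,\dots,\mathbf g_k\in\mathbb F_q^\ell$ be distinct, and let $\pi_1,\dots,\pi_\Delta$ satisfy

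$$\sum_{e=1}^\Delta c_{\pi_e}(T)\ge(R+\eta/2)\Delta|T|\quad\text{for all }T\subset[k].\tag{4}$$

Then the solutions $(\mathbf v_1,\dots,\mathbf v_k)\in(\mathbb F_q^n)^k$ of

$$\Psi_e(\mathbf g_j)\mathbf v_j=\Psi_e(\mathbf g_{j'})\mathbf v_{j'}\quad\text{whenever }j,j'\text{ share a class of }\pi_e\tag{5}$$

form a space of dimension less than $r$. In (5), the term with index $0$ is the zero vector.

*Proof:* See Appendix A. ∎

These matrices have a constant number of coefficients, so exhaustive search finds them in time $q^{O(1)}$. All three ingredients are thus computed in time $s^{o(w)}$.

### B. Listing the Tuples with a Given Pattern

A *pattern* $\mathcal P$ on $[k]$ is a sequence $(\pi_1,\dots,\pi_w)$ of partitions of $\{0\}\cup[k]$. Put $c_{\mathcal P}(T)=\sum_ic_{\pi_i}(T)$. The pattern is *determining* if

$$c_{\mathcal P}(T)\ge(R+\eta)|T|w\quad\text{for all }T\subset[k].$$

A *prescription* for $\mathcal P$ specifies a symbol $\sigma_{i,j}\in\Sigma$ whenever $j\in[k]$ lies in the class of $0$ in $\pi_i$. A tuple $(\mathbf a_1,\dots,\mathbf a_k)$ *fits* the pattern and the prescription if, for every $i$,

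$$\begin{aligned}F_i(\mathbf a_j)&=\sigma_{i,j}&&\text{for }j\in[k]\text{ in the class of }0,\\F_i(\mathbf a_j)&=F_i(\mathbf a_{j'})&&\text{for }j,j'\text{ together in any other class}.\end{aligned}\tag{6}$$

We need an algorithmic form of Bézout's bound. A zero of a square polynomial system is *nonsingular* if the Jacobian matrix is invertible there.

*Lemma 4:* Let $q$ be a power of two, and let $f_1,\dots,f_M\in\mathbb F_q[X_1,\dots,X_M]$ have degree at most $D$, where $D\ge1$. They have at most $(D+1)^M$ nonsingular common zeros in $\mathbb F_q^M$. These can be listed deterministically in time $2^{O(DM)}(\log q)^{O(1)}$.

*Proof:* See Appendix B. ∎

The next lemma underlies both the construction and the decoder.

*Lemma 5:* Let $1\le k\le\kappa$. For any determining pattern on $[k]$ and any prescription, at most $s^{(\eta/2+o(1))w}$ tuples of distinct labels fit. They can be listed deterministically within the same bound on time.

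*Proof:* Regard (6) as a system of at most $k\Delta bw$ polynomial equations in $knw$ variables over $\mathbb F_q$. By (3), its degree is at most $2\kappa-1$. Fix a solution whose labels are distinct. We bound the dimension of the kernel of the Jacobian at this solution.

In characteristic two, every partial derivative of a polynomial in the entries of $h_u(\mathbf a)^2$ is zero. The differential of the piece (3) in direction $\mathbf v$ is therefore

$$\Psi_e\big(h_u(\mathbf a)^2\big)\,\mathbf v^{(u)}.$$

It involves only block $u$ of $\mathbf v$, although the piece itself may depend on all of $\mathbf a$. Consequently, the kernel is a direct sum over $u\in[w]$. Its $u$-th summand is the solution space of (5), with

$$\mathbf g_j=h_u(\mathbf a_j)^2$$

and with the partitions $\pi_{i(u,1)},\dots,\pi_{i(u,\Delta)}$.

Squaring is injective on $\mathbb F_q$. Hence the points $\mathbf g_j$ are distinct for all but at most $k^2\delta w$ values of $u$. For each nonempty $T\subset[k]$, apply (2) to $\phi(i)=c_{\pi_i}(T)/|T|$. Its mean is at least $R+\eta$, and $\delta\le\eta/2$. Thus (4) holds for all but at most $2^k\delta w$ values of $u$.

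The exceptional summands have dimension at most $kn$, and Lemma 3 applies to the others. The kernel therefore has dimension at most

$$wr+(2^k+k^2)\delta w\cdot kn\le(1+k2^k+k^3)\,\delta\Delta bw\le8^\kappa\delta\Delta bw\le\frac\eta2\Delta bw.$$

It follows that the Jacobian has an invertible square submatrix omitting at most $\eta\Delta bw/2$ columns.

Enumerate all choices of rows and columns for such a submatrix, together with all values of the omitted variables. There are at most

$$2^{O(w)}q^{\eta\Delta bw/2}\le2^{O(w)}s^{\eta w/2}$$

choices. Each gives a square system of bounded degree in $O(w)$ variables. Every tuple that we seek is obtained from a nonsingular zero of one of these systems. Apply Lemma 4 to each system, and retain the tuples of distinct labels that satisfy (6). ∎

### C. Proof of Theorem 2

Every violator contains a minimal one, so no violator consists of admissible labels. Two labels with the same image form a violator, because $\rho<1$. Thus $F$ is injective on the admissible labels, and $\mathcal A$ is $(\kappa,\rho)$-spread.

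We next show that almost all labels are admissible. Let $\{\mathbf a_1,\dots,\mathbf a_k\}$ be a minimal violator, and identify its subsets with subsets of $[k]$. Let $\mathcal P$ partition $[k]$ in each coordinate according to equality of symbols, with $\{0\}$ as a separate class. Then

$$c_{\mathcal P}([k])=\gamma([k])>\rho(k-1)w.\tag{7}$$

For a nonempty proper subset $T$, minimality gives

$$c_{\mathcal P}(T)=\gamma([k])-\gamma([k]\setminus T)>\rho|T|w.\tag{8}$$

In the first $\lceil(\rho-6\eta)w\rceil$ coordinates, merge the class of $k$ with $\{0\}$. No value of $c_{\mathcal P}$ decreases, and $c_{\mathcal P}([k])$ increases by one for each such coordinate. Since $k\ge2$,

$$\rho(k-1)+\rho-6\eta\ge(\rho-3\eta)k=(R+\eta)k.$$

By (7) and (8), the modified pattern is determining.

There are $2^{O(w)}$ patterns. The required prescription consists of one symbol in each modified coordinate, and $\rho-6\eta=R-2\eta$. By Lemma 5, the number of minimal violators is at most

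$$s^{(R-2\eta+\eta/2+o(1))w}.$$

Each contains at most $\kappa$ labels, out of a total of $s^{(R-o(1))w}$. Hence

$$|\mathcal A|=s^{(R-o(1))w}\ge s^{(\rho-\varepsilon)w}.\tag{9}$$

Finally, we test whether a given label $\mathbf a$ is admissible. Suppose that $\mathbf a=\mathbf a_k$ in a minimal violator. Take the equality partitions of $[k]$, rename the index $k$ as $0$, and prescribe the symbols of $F(\mathbf a)$. By (8), this gives a determining pattern on $[k-1]$, which $(\mathbf a_1,\dots,\mathbf a_{k-1})$ fits.

It therefore suffices to run Lemma 5 on all determining patterns with this prescription, for $2\le k\le\kappa$, and to check whether some output forms a minimal violator together with $\mathbf a$. This test takes time $s^{(\eta/2+o(1))w}$.

Testing and encoding all labels takes time $s^{(R+\eta/2+o(1))w}$. Since $\eta\le\varepsilon R/16$, this is at most $|\mathcal A|^{1+\varepsilon}$ for large $s$ and $w$.

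### D. Proof of Theorem 3

Properties 1)–3) follow from Lemma 1 and the preceding subsection. Writing out the $m$ entries of each column multiplies the time by at most $s^{o(w)}$.

For property 4), put $\rho=\rho(K,d)$. Call a cell *lit* if the corresponding entry of $\mathbf y$ has magnitude at least $1/(4\sqrt w)$. The signal occupies at most $Kw$ cells. The noise lights at most $16w\|\mathbf z\|^2\le4w$ further cells. If $L_i$ is the number of lit cells in coordinate $i$, then

$$\sum_iL_i\le(K+4)w.\tag{10}$$

Suppose that $\mathbf x\neq\mathbf 0$, and let $\mathbf a_1,\dots,\mathbf a_k$ be its support, where $k\le K$. Define a pattern $\mathcal P$ as follows. In coordinate $i$, place $j$ in the class of $0$ if the cell $(i,F_i(\mathbf a_j))$ is lit. Partition the remaining indices according to equality of symbols.

We claim that $\mathcal P$ is determining. Fix a nonempty $T\subset[k]$, and count the classes contained in $T$ over all coordinates.

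A class of size one corresponds to a private cell that is not lit. The noise in such a cell has magnitude greater than $3/(4\sqrt w)$. The number of these classes is therefore at most

$$\frac{16w}9\cdot\frac{d^2}4<\frac{d^2w}2.$$

Each larger class contributes at least one coincidence to $\gamma(T)$. By (1), there are at most $\rho(|T|-1)w$ such classes. Hence

$$\frac{c_{\mathcal P}(T)}w\ge|T|-\rho(|T|-1)-\frac{d^2}2=\rho|T|+(2\rho-1)(K-|T|)\ge\rho|T|.$$

The equality uses $\rho-d^2/2=K(2\rho-1)$. This proves the claim.

The decoder enumerates all $k\le K$, all determining patterns on $[k]$, and all prescriptions that use only lit cells. By (10), the number of prescriptions for each pattern is at most

$$\prod_i(1+L_i)^K\le\exp\big(K(K+4)w\big).$$

For each choice, it lists the fitting tuples by Lemma 5, and discards those containing a label that is not admissible. It then tries the at most $(2t)^K$ coefficient vectors on each remaining tuple. It also tries the zero vector. It returns a candidate $\hat{\mathbf x}$ with $\|\mathbf y-\mathbf C_s\hat{\mathbf x}\|<d/2$.

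By the claim, $\mathbf x$ is among the candidates. By property 1), no other member of $\mathcal X_K$ passes the last test. The total time, including the admissibility tests and the computation of the three ingredients, is $s^{(\eta+o(1))w}$. By (9), this is at most $N^\varepsilon$.

## V. CONCLUSION

For fixed $K$, $d$ and $t$, and large $s$ and $w$, binary sparse WESCs approach the exponent $\frac12+\frac{1-d^2}{4K-2}$ with an almost linear-time deterministic construction and a sublinear-time decoder. When $K$ is a power of two or $d=1$, these algorithmic requirements cost nothing in the exponent.

Two questions are not resolved. First, for $d<1$ and other values of $K$, a gap smaller than $1/(4K)$ remains in Theorem 1. Second, our running times are measured against $N$, and the constants involved are very large. Unlike the construction of [4], ours is not given in closed form, and we do not obtain algorithms that run in time polynomial in $m$.

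## APPENDIX

### A. Proof of Lemma 3

Choose the entries of all the matrices independently and uniformly among the polynomials of degree less than $\kappa$. Such polynomials can interpolate arbitrary values at any $k\le\kappa$ distinct points. Thus, for fixed distinct $\mathbf g_1,\dots,\mathbf g_k$, the matrices $\Psi_e(\mathbf g_j)$ are independent and uniform. Fix also partitions satisfying (4).

Suppose that (5) has $r$ independent solutions. Arrange their $j$-th components as the columns of a matrix $V_j\in\mathbb F_q^{n\times r}$. Put

$$r_j=\operatorname{rank}V_j,\qquad\bar r=\sum_{j=1}^kr_j.$$

Independence gives $\bar r\ge r$. For given ranks, there are at most $q^{(n+r)\bar r}$ choices of $(V_1,\dots,V_k)$, since a matrix of rank $r_j$ factors through $\mathbb F_q^{r_j}$.

Fix one choice. Let $U_j$ be the row space of $V_j$, and set $U_0=\{0\}$ and $r_0=0$. Each row of $\Psi_e(\mathbf g_j)V_j$ is uniform on $U_j$. For a class $Q$ of $\pi_e$, the rows in a given position all agree with probability

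$$\frac{\big|\bigcap_{j\in Q}U_j\big|}{\prod_{j\in Q}|U_j|}\le q^{\,\min_{j\in Q}r_j-\sum_{j\in Q}r_j}.$$

These events are independent over the positions, the classes and $e$.

For integers $\theta\ge1$, let $T_\theta=\{j\in[k]:r_j\ge\theta\}$. Then

$$\sum_{Q\in\pi_e}\Big(\sum_{j\in Q}r_j-\min_{j\in Q}r_j\Big)=\sum_{\theta\ge1}c_{\pi_e}(T_\theta),\qquad\sum_{\theta\ge1}|T_\theta|=\bar r.$$

By (4), all columns satisfy (5) with probability at most

$$q^{-(R+\eta/2)\Delta b\bar r}=q^{-(n+\eta\Delta b/2)\bar r}.$$

We have $r\le\delta\Delta b\le\eta\Delta b/4$. Summing over the matrices and their ranks, the probability that (5) has $r$ independent solutions is therefore at most

$$(r+1)^\kappa q^{-\eta\Delta br/4}\le(r+1)^\kappa q^{-3\kappa\Delta b/\delta}.$$

For each $k$, there are at most $q^{\kappa\ell}=q^{2\kappa\Delta b/\delta}$ choices of the points $\mathbf g_j$. The number of choices of $k$ and of the partitions is constant. The total failure probability is thus $O(q^{-\kappa\Delta b/\delta})$, which is less than one for large $q$.

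### B. Proof of Lemma 4

The bound is classical; see [18] for an elementary version. We give a proof using the deformation method of Canny [19].

Construct $\mathbb F_{q^M}$ with a basis $\omega_1,\dots,\omega_M$ over $\mathbb F_q$. In characteristic two, this takes deterministic polynomial time [20]. The linear form $\lambda=\sum_i\omega_iX_i$ is injective on $\mathbb F_q^M$. With a new variable $\tau$, consider the system

$$f_i(X)=\tau X_i^{D+1},\qquad i\in[M].\tag{11}$$

Let $\boldsymbol\mu$ be the column vector of the $(D+1)^M$ monomials whose exponents are all at most $D$. In each entry of $\lambda\boldsymbol\mu$, repeatedly replace a factor $X_i^{D+1}$ by $\tau^{-1}f_i$. Each replacement lowers the total degree in $X$. The process therefore ends with a square matrix $A$ over $\mathbb F_{q^M}[\tau^{-1}]$ such that

$$\lambda\boldsymbol\mu=A\boldsymbol\mu$$

at every solution of (11) over $\mathbb F_{q^M}((\tau))$.

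Only monomials of degree at most $DM+1$ occur, and there are at most $2^{DM+M+1}$ of them. Their reductions have degree at most $DM+1$ in $\tau^{-1}$. Tabulating the reductions in order of increasing degree computes $A$ within the stated time.

Let $\chi(\tau,Y)=\tau^j\det(YI-A)$, where $j\ge0$ is the least integer for which this is a polynomial in $\tau$. Then $\chi(0,Y)$ is nonzero and has degree at most $(D+1)^M$. The determinant can be computed in time polynomial in the size of $A$.

Let $\mathbf a\in\mathbb F_q^M$ be a nonsingular zero of $f_1,\dots,f_M$. By Hensel's lemma, (11) has a solution $\mathbf a(\tau)\in\mathbb F_q[[\tau]]^M$ with $\mathbf a(0)=\mathbf a$. One entry of $\boldsymbol\mu$ is $1$, so $\boldsymbol\mu(\mathbf a(\tau))$ is a nonzero eigenvector of $A$. Hence $\chi(\tau,\lambda(\mathbf a(\tau)))=0$. Setting $\tau=0$ gives

$$\chi(0,\lambda(\mathbf a))=0.$$

Since $\lambda$ is injective, this proves the bound on the number of zeros.

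In characteristic two, the roots of $\chi(0,Y)$ in $\mathbb F_{q^M}$ can be found in deterministic polynomial time [21]. Expanding each root in the basis $\omega_1,\dots,\omega_M$ and testing the resulting vector lists all nonsingular zeros.
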